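\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\title{Randomly Timed Rewards for Present-biased Agents:\\
A Schedule and a Matching Long-horizon Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akagi, Kim and Kurashima determined how best to divide a period $T$ and a reward $R$ into $N$ stages for an exponential or hyperbolic discounter. With quadratic effort cost, the resulting progress tends to $\sqrt{TR}$ as $N\to\infty$, but for fixed $N$ it is a vanishing fraction of $\sqrt{TR}$ as $T$ grows. We show that most of this loss can be avoided by making the payment dates unpredictable. We construct a schedule with $N$ stages of random length that never exceeds the period or the budget. From a risk-neutral agent with any continuous non-increasing discount function, it obtains expected progress arbitrarily close to $\sqrt{N/(N+1)}\,\sqrt{TR}$. We then prove that, as $T\to\infty$, no schedule with $N$ stages of random length has a better constant for naive exponential or hyperbolic agents. For exponential agents, no contract with $N$ non-negative payments does. Both directions extend to every power cost, with a constant given by an explicit recursion. Among the discount functions $(1+ks)^{-p}$, this constant is asymptotically optimal for naive agents exactly when $p\ge1$.
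\end{abstract}

\section{Introduction}
Consider a fitness program that lasts a year and can afford three bonuses. If they are paid at the ends of April, August and December, a participant in January has little reason to exercise, because the effort is felt today and the money is months away. Suppose instead that each bonus may be paid on any day, provided the participant is on track that day. The budget and the number of payments are the same, but skipping today's exercise now has an immediate expected cost.

Akagi, Kim and Kurashima~\cite{AKK} introduced a continuous-time model in which the first kind of program can be optimized exactly. An agent accumulates progress, pays a cost $v^\alpha$ per unit time for working at speed $v$, and keeps revising its plan. An intervener divides a period $T$ and a reward $R$ into $N$ stages, each with its own goal. For exponential discounting, and for hyperbolic discounting with $\alpha=2$, they proved that equal stages are optimal and that the progress increases to $T^{1-1/\alpha}R^{1/\alpha}$ as $N\to\infty$.

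As they point out, the number of stages is limited in practice. This limit is costly. When $\alpha=2$ and the discount parameter is $k$, their optimal progress is $O(\sqrt{NR/k})$ however long the period is. A constant fraction of the benchmark $\sqrt{TR}$ therefore requires on the order of $kT$ payments.

This paper determines how far their optimum can be improved over long periods when the stage lengths may be random. We keep $N$, $T$ and $R$ as hard constraints that hold in every realization. The agent is risk-neutral, and the objective is expected progress.

Our first result is a schedule that does not depend on the discount function. For $\alpha=2$, draw $U_1,\dots,U_N$ independently and uniformly from $[0,1]$, inspect the agent without warning at the times $T(1-U_i^2)$, and pay prizes in the proportions $N:N-1:\dots:1$ for keeping up with an announced goal curve. The agent earns every prize, and the expected progress can be made arbitrarily close to
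\[
\sqrt{\frac{N}{N+1}}\,\sqrt{TR}.
\]
Once $kT\ge6$, this exceeds the optima of~\cite{AKK} for every $N$. For general $\alpha>1$, the fraction of the benchmark is an explicit constant $c_N=1-\Theta(1/N)$.

Our second result is that $c_N$ cannot be improved as $T\to\infty$. We prove this for naive agents facing any schedule with $N$ stages of random length, under conditions that exponential and hyperbolic discounting satisfy. The difficulty is that a naive agent does not follow its plans, so the rewards need not compensate it for the work it really does. For exponential agents the bound holds for all contracts with $N$ non-negative payments. Finally, we show that hyperbolic discounting is the boundary case: for the discount function $(1+ks)^{-p}$ with $p<1$, a modified schedule beats $c_N$.

The proofs are collected in the appendix.

\section{Related Work}
Kleinberg and Oren~\cite{KO} modeled a naive present-biased agent as a traveler on a task graph. Later work on this model considers a randomly varying bias~\cite{GILP}, a bias unknown to the designer~\cite{AlK}, and the division of tasks into chunks~\cite{HS}. Akagi, Marumo and Kurashima~\cite{AMK} turned to progress-based tasks and solved the reward scheduling problem in discrete time, and Akagi and Kurashima~\cite{AK} extended that analysis to $\beta$--$\delta$ discounting. The closest work to ours is the continuous-time study~\cite{AKK}, from which we take the agent, the cost and the scheduling problem. The schedules in these three studies have fixed dates. A recent preprint~\cite{A26}, whose full text we have not seen, also develops a continuous-time model for tasks with deadlines. To make our comparison independent of any particular choice of discount function, Proposition~\ref{prop:fixed} bounds schedules with fixed dates for every $\alpha$ and every discount function.

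The qualitative idea that unpredictable rewards sustain effort is old. Ferster and Skinner~\cite{FS} documented steady responding under variable-interval reinforcement, in contrast with the pauses and late bursts seen under fixed intervals. Economists have compared random and predictable inspections in enforcement~\cite{EPT}, in quality monitoring~\cite{VMS} and in dynamic moral hazard~\cite{BK}. There, randomness economizes on monitoring. In our problem the scarce resource is the number of payments, and Theorem~\ref{thm:general} holds even if monitoring is perfect and free. Our contribution is the optimal constant, a schedule attaining it, and the bounds proving optimality.

Several of our tools are borrowed. Choosing the intensity of $N$ events before a deadline is the problem of dynamic pricing~\cite{GvR}, which McAfee and te Velde~\cite{MtV} reduced to a scalar recursion for demand of constant elasticity. Our construction uses the same scaling, with the prize sizes as additional variables. Our comparison of successive plans uses the lattice argument of Topkis~\cite{Top}, and the weights in Lemma~\ref{lem:weights} are those of a discrete renewal process.

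\section{Formulation of Randomized Reward Schedules}\label{sec:model}
\paragraph{Cost and Discount Function.}
Progress never decreases, and working at speed $v\ge0$ costs $v^\alpha$ per unit time, where $\alpha>1$. Throughout,
\[
a=\frac1\alpha,\qquad b=1-\frac1\alpha,
\]
so the benchmark of~\cite{AKK} is $T^bR^a$. A \emph{discount function} is a continuous non-increasing function $\gamma:[0,\infty)\to(0,1]$ with $\gamma(0)=1$. At time $t$, the agent gives weight $\gamma(s-t)$ to costs and rewards at time $s$. The main examples are exponential discounting $e^{-ks}$, hyperbolic discounting $(1+ks)^{-1}$, and generalized hyperbolic discounting $(1+ks)^{-p}$~\cite{LP}, where $k,p>0$. All three are log-convex, the property known as decreasing impatience~\cite{Pre}.

\paragraph{Stages of Random Length.}
Suppose that time $T$ and budget $R$ remain. A \emph{stage} is an announced triple $(F,r,\theta)$, where $F$ is a probability distribution on $[0,T]$, and $r:[0,T]\to[0,R]$ and $\theta:[0,T]\to[0,\infty)$ are Borel functions. Time and progress are measured from the start of the stage. Its length $\tau$ is drawn from $F$ and is revealed only when the stage ends. At that moment the agent receives $r(\tau)$ if its progress is at least $\theta(\tau)$. We write $S(t)=\Pr(\tau>t)$, and we consider progress only at the times $s$ with $\Pr(\tau\ge s)>0$.

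\paragraph{Agent Behavior.}
Let the stage still be running at time $t$, with progress $x$. A \emph{plan} is a non-decreasing, locally absolutely continuous function $y$ with $y(t)=x$. The agent minimizes the conditional expectation of the perceived cost of~\cite{AKK}. Equivalently, it maximizes
\begin{equation}\label{eq:J}
J_t[y]=\int_{(t,T]}\gamma(s-t)\,r(s)\,\1[y(s)\ge\theta(s)]\,dF(s)-\int_t^T\gamma(s-t)\,S(s)\,y'(s)^\alpha\,ds .
\end{equation}
We call a maximizer an \emph{optimal plan}. Since doing nothing is free, an optimal plan has $J_t[y]\ge0$.

The agent is naive: it follows an optimal plan for an instant and then plans again. With arbitrary goal curves, the differential equation that expresses this rule in~\cite{AKK} has a discontinuous right-hand side, so we use its standard sample-and-hold interpretation~\cite{KS}. Take any grid $0=t_0<\dots<t_K=T$ with gaps at most $\delta$. At each $t_j$ with $S(t_j)>0$, the agent selects any optimal plan and follows it until $t_{j+1}$. The result is a \emph{$\delta$-trajectory}. A \emph{trajectory} is a pointwise limit of $\delta$-trajectories along a sequence $\delta\to0$. Optimal plans and trajectories exist by Lemma~\ref{lem:exist}. Our guarantees and our upper bounds hold for every trajectory, so neither depends on how ties are broken.

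\paragraph{Reward Schedule.}
A \emph{randomized schedule} with $N$ stages consists of a first stage $(F,r,\theta)$ and, for each value of its length $\tau$, a randomized schedule with $N-1$ stages, time $T-\tau$ and budget $R-r(\tau)$. All choices are taken to depend measurably on the earlier lengths. The \emph{total progress} is the sum of the progress made in the $N$ stages. As in~\cite{AKK}, the agent treats the stages separately. It loses nothing by doing so, because its actions do not affect later stages.

Let $V_N(T,R)$ be the supremum of the expected total progress over all randomized schedules and trajectories. The schedules of~\cite{AKK} are those in which every $F$ is a point mass. We call them \emph{deterministic}.

\section{Properties of Fixed and Random Deadlines}
We first record that a bounded number of fixed deadlines is ineffective over a long period. The bound also covers goals that the agent pursues for a while and then abandons.

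\begin{proposition}\label{prop:fixed}
Every deterministic schedule with $N$ stages yields total progress at most
\[
N^bR^a\int_0^T\Big(\frac{\gamma(u)}{u}\Big)^a du .
\]
If $\gamma(u)\to0$ as $u\to\infty$ and $N$ is fixed, this is $o(T^b)R^a$ as $T\to\infty$.
\end{proposition}

A random deadline spreads one payment into a flow of expected reward. This flow can cover the cost of effort at the moment when the cost is incurred.

\begin{proposition}\label{prop:track}
Suppose that $F$ has a density $F'$, that $S>0$ on $[0,T)$, and that $\theta$ is non-decreasing and absolutely continuous with $\theta(0)=0$. If
\begin{equation}\label{eq:flow}
\theta'(s)^\alpha<r(s)\,\frac{F'(s)}{S(s)}\qquad\text{for almost every }s\in(0,T),
\end{equation}
then, for every discount function, every $\delta$-trajectory and every trajectory satisfies $x\ge\theta$.
\end{proposition}

The two sides of \eqref{eq:flow} refer to the same instant, so discounting cannot change their order. The intervener still faces a trade-off. A high hazard rate $F'/S$ supports fast work, but it uses up the payments early.

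\section{A Schedule for All Discount Functions}
Define $c_0=0$ and, for $n\ge1$,
\begin{equation}\label{eq:c}
c_n=\Big(\alpha-(\alpha-1)\,c_{n-1}^{1/b}\Big)^{-1/\alpha},\qquad
\rho_n=1-c_n^\alpha c_{n-1}^{1/b},\qquad
\kappa_n=\frac{c_n^\alpha}{\rho_n}.
\end{equation}

\begin{proposition}\label{prop:c}
The sequence $(c_n)$ increases strictly to $1$, with $c_1=\alpha^{-1/\alpha}$ and $1-c_n\sim 2(\alpha-1)/(\alpha^2n)$. For $\alpha=2$, we have $c_n=\sqrt{n/(n+1)}$, $\rho_n=2/(n+1)$ and $\kappa_n=n/2$.
\end{proposition}

Fix $\varepsilon\in(0,1)$, whose only role is to make incentives strict. When $n$ stages, time $T$ and budget $R$ remain, our schedule announces the stage
\begin{equation}\label{eq:schedule}
S(t)=\Big(1-\frac tT\Big)^{\kappa_n},\qquad r(t)=\rho_nR,\qquad
\theta(t)=(1-\varepsilon)\,\frac{c_n}{b}\,R^a\big(T^b-(T-t)^b\big).
\end{equation}

\begin{theorem}\label{thm:schedule}
Let $\alpha>1$, $N\ge1$ and $T,R>0$. Under the schedule \eqref{eq:schedule}, for every discount function and every choice of trajectories, the agent earns all $N$ prizes and the expected total progress is at least $(1-\varepsilon)\,c_N\,T^bR^a$.
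\end{theorem}

For quadratic cost, the whole distribution of the outcome is explicit.

\begin{corollary}\label{cor:two}
Let $\alpha=2$, and let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. The schedule \eqref{eq:schedule} can be realized by ending the stages at the times $T(1-U_i^2)$, taken in increasing order. The $i$-th prize is $2(N+1-i)R/(N(N+1))$. For every discount function, the agent follows the goal curves exactly, and the total progress equals
\[
(1-\varepsilon)\sqrt{\frac{N}{N+1}}\,\sqrt{TR}\cdot\frac1N\sum_{i=1}^N2(1-U_i).
\]
\end{corollary}

In this case the goal curve is the unique optimal plan from each of its points, so it also solves the agent's differential equation in the sense of~\cite{AKK}.

Theorems 4 and 5 of~\cite{AKK} state that for $\alpha=2$ the best deterministic schedule yields progress $\sqrt{\psi(kT/N)\,TR}$, where
\begin{equation}\label{eq:psi}
\psi^{\mathrm{exp}}(z)=\frac{1-e^{-z}}{z},\qquad
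\psi^{\mathrm{hyp}}(z)=
\begin{cases}
\dfrac{z+2}{2(z+1)}& z<1+\sqrt3,\\[2mm]
\dfrac{3\sqrt3\,z}{(z+2)^2}& z\ge1+\sqrt3.
\end{cases}
\end{equation}

\begin{corollary}\label{cor:compare}
Let $\alpha=2$, let discounting be exponential or hyperbolic, and let $kT\ge6$. For every $N$ and all sufficiently small $\varepsilon$, the expected progress under \eqref{eq:schedule} strictly exceeds this deterministic optimum. With a single stage, it already exceeds the deterministic optimum for any number of stages up to $kT/6$.
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
 & $N=1$ & $N=3$ & $N=10$ & $N=30$\\
\midrule
Deterministic optimum, exponential~\cite{AKK} & 0.10 & 0.17 & 0.32 & 0.54\\
Deterministic optimum, hyperbolic~\cite{AKK} & 0.22 & 0.37 & 0.60 & 0.78\\
Schedule \eqref{eq:schedule} as $\varepsilon\to0$, any discount function & 0.71 & 0.87 & 0.95 & 0.98\\
\bottomrule
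\end{tabular}
\caption{Expected progress divided by $\sqrt{TR}$, for $\alpha=2$ and $kT=100$.}
\label{tab:compare}
\end{table}

\paragraph{Effect of $N$.}
Table~\ref{tab:compare} illustrates the gain. For small $\eta$, coming within a fraction $\eta$ of $\sqrt{TR}$ takes about $kT/(4\eta)$ deterministic stages. About $1/(2\eta)$ random stages suffice, whatever the value of $kT$.

\paragraph{Effect of Randomness.}
The guarantee concerns the expectation, and an individual run can end early with little progress. By Corollary~\ref{cor:two}, when $\alpha=2$ the standard deviation of the progress is $1/\sqrt{3N}$ times its mean.

\section{Limits of Randomized Reward Scheduling}
An intervener who knows $\gamma$ might hope to do better by deferring compensation, by mixing fixed and random dates, or by posting decoy goals. We bound the possible gain in terms of
\begin{equation}\label{eq:A}
q(u)=\frac{u\,\gamma(u)}{\int_0^u\gamma(s)\,ds}\in(0,1],\qquad
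A(T)=\int_0^T\sup_{u\ge s}q(u)\,ds .
\end{equation}
The ratio $q(u)$ compares the weight of a payment at delay $u$ with the average weight of the time leading up to it. If $q(u)\to0$ as $u\to\infty$, then $A(T)=o(T)$.

\begin{theorem}\label{thm:naive}
If $\gamma$ is log-convex, then for all $\alpha>1$, $N\ge1$ and $T,R>0$,
\[
c_N\,T^bR^a\ \le\ V_N(T,R)\ \le\ c_N\big(T^b+A(T)^b\big)R^a .
\]
\end{theorem}

The upper bound has three steps. Under decreasing impatience, the agent's actual future progress lies below one of its current optimal plans. That plan has non-negative value, which gives one inequality between actual progress and offered rewards at each replanning time. We add these inequalities with weights that cancel the discounting, and the recursion \eqref{eq:c} bounds the sum.

For agents who predict their own behavior correctly, the same bound holds with no stage structure at all. On a probability space with filtration $(\cF_t)$, let the speed $v_t\ge0$ be progressively measurable. Let payments $R_1,\dots,R_N\ge0$ be made at stopping times $0\le\sigma_1\le\dots\le\sigma_N\le T$, where $R_i$ is $\cF_{\sigma_i}$-measurable and $\sum_iR_i\le R$ almost surely. We call this outcome \emph{voluntary} if, for every stopping time $\sigma\le T$,
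\begin{equation}\label{eq:voluntary}
\E\Big[\sum_{i:\,\sigma_i>\sigma}\gamma(\sigma_i-\sigma)R_i-\int_\sigma^T\gamma(s-\sigma)\,v_s^\alpha\,ds\ \Big|\ \cF_\sigma\Big]\ge0 .
\end{equation}
An exponential discounter is time-consistent and can always stop working, so its optimal behavior under any contract with non-negative payments is voluntary. For other discount functions, \eqref{eq:voluntary} is the participation constraint of a sophisticated agent who may leave for good.

\begin{theorem}\label{thm:general}
For every $\alpha>1$ and every discount function, every voluntary outcome with $N$ payments satisfies
\[
\E\int_0^Tv_t\,dt\ \le\ c_N\big(T^b+A(T)^b\big)R^a .
\]
\end{theorem}

When $q$ stays away from zero, deferring compensation does help.

\begin{theorem}\label{thm:slow}
Suppose that $\gamma$ is log-convex and $q(u)\ge q_0>0$ for all $u>0$. There is $\eta>0$, depending only on $\alpha$, $N$ and $q_0$, such that for all $T,R>0$ some randomized schedule with $N$ stages yields expected total progress at least $(c_N+\eta)T^bR^a$ for every choice of trajectories.
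\end{theorem}

\begin{corollary}\label{cor:limit}
Fix $\alpha>1$, $N\ge1$ and $k,R>0$. For exponential discounting,
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\frac{V_N(T,R)}{T^bR^a}=c_N .
\end{equation}
For $\gamma(s)=(1+ks)^{-p}$ with $p>0$, equation \eqref{eq:limit} holds if and only if $p\ge1$. As $kT\to\infty$, the ratio is $c_N+O((kT)^{-b})$ for exponential discounting and $c_N+O((\log kT)^{-b})$ for hyperbolic discounting, uniformly in $N$.
\end{corollary}

Thus $c_N$ is the supremum of the fractions of the benchmark that $N$ stages can guarantee across all discount functions. This remains true if the intervener is told the discount function in advance, although the schedule \eqref{eq:schedule} does not use it.

\section{Conclusion}
With a fixed number of payments and a discount function that tends to zero, fixed dates recover a vanishing share of the benchmark $T^{1-1/\alpha}R^{1/\alpha}$ over long periods. Random dates recover any share below $c_N$ in expectation, and for exponential and hyperbolic agents no randomized schedule does asymptotically better. We have not determined $V_N$ exactly for finite $kT$, or its asymptotic value when $p<1$. Our bound for naive agents covers the schedules of Section~\ref{sec:model}, and not contracts whose later terms react to the agent's actions. Risk-averse agents would also need a separate analysis.

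\appendix
\section{Auxiliary Results}
We use the following fact twice. If $w\ge0$ is non-increasing and $y\ge z$ are plans with $y(t)=z(t)$, then
\begin{equation}\label{eq:layer}
\int_t^Tw(s)\,y'(s)\,ds\ \ge\ \int_t^Tw(s)\,z'(s)\,ds .
\end{equation}
Indeed, this holds when $w$ is the indicator of an interval starting at $t$, and $w=\int_0^\infty\1[w>\ell]\,d\ell$.

\begin{lemma}\label{lem:exist}
In every stage, an optimal plan exists from each state $(t,x)$ with $S(t)>0$, and a trajectory exists.
\end{lemma}
\begin{proof}
The supremum of $J_t$ lies in $[0,R]$. The speeds of a maximizing sequence $y_n$ are bounded in the reflexive space $L^\alpha(\gamma(s-t)S(s)\,ds)$, so along a subsequence they converge weakly to some $v\ge0$. Put $y(s)=x+\int_t^sv$. If $\Pr(\tau\ge s)>0$, the weight is bounded away from zero on $[t,s)$, and hence $y_n(s)\to y(s)$. It follows that $\limsup_n\1[y_n(s)\ge\theta(s)]\le\1[y(s)\ge\theta(s)]$ for $F$-almost every $s$. Fatou's lemma and the weak lower semicontinuity of the norm show that $y$ is optimal.

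Thus $\delta$-trajectories exist. They are non-decreasing, so Helly's selection theorem gives a pointwise limit. We allow the value $+\infty$ in this limit, which affects none of the arguments below.
\end{proof}

For $n\ge1$, put $m_n=a\,c_n^{1-\alpha}$. For a period $T$, put $h(t)=(T-t)^b$.

\begin{lemma}\label{lem:young}
Let $n\ge1$ and $B>0$. For $0\le r\le B$,
\begin{equation}\label{eq:budget}
m_nB^{-b}\,r+c_{n-1}(B-r)^a\le c_nB^a,
\end{equation}
with equality at $r=\rho_nB$. For $v\ge0$ and $0\le t<T$,
\begin{equation}\label{eq:speed}
v\le m_nB^{-b}\,h(t)\,v^\alpha+c_nB^a\,|h'(t)| .
\end{equation}
\end{lemma}
\begin{proof}
We use $X^aY^b\le aX+bY$, where equality holds if $X=Y$. For \eqref{eq:budget}, we may assume $B=1$ by homogeneity. Taking $X=(1-r)c_n^{-\alpha}$ and $Y=c_{n-1}^{1/b}$ gives
\[
m_nr+c_{n-1}(1-r)^a=c_n\big(a\,r\,c_n^{-\alpha}+X^aY^b\big)\le c_n\big(a\,c_n^{-\alpha}+b\,c_{n-1}^{1/b}\big)=c_n,
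\]
where the last step is \eqref{eq:c}. We have $X=Y$ at $r=\rho_n$. For \eqref{eq:speed}, put $u=c_nB^a(T-t)^{-a}$ and take $X=u^{1-\alpha}v^\alpha$ and $Y=u$. Then $X^aY^b=v$, and $aX$ and $bY$ are the two terms on the right.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $0\le t_0<\dots<t_K=T$ have gaps at most $\delta$. Define $\lambda_0,\dots,\lambda_{K-1}$ recursively by $\sum_{i\le j}\lambda_i\gamma(t_j-t_i)=1$, and put
\[
w_j(s)=\lambda_j\,\gamma(s-t_j)\,\1[s>t_j],\qquad
\omega(\delta)=\min_{0\le u\le T}\frac{\gamma(u+\delta)}{\gamma(u)} .
\]
Then $\lambda_j\ge0$, $\omega(\delta)\to1$ as $\delta\to0$, and for all $s\in(t_0,T]$,
\begin{align}
\omega(\delta)&\le\sum_jw_j(s)\le1,\label{eq:w1}\\
\omega(\delta)\,h(s)&\le\sum_jw_j(s)\,h(t_j)\le h(s)+A(T)^b.\label{eq:w2}
\end{align}
\end{lemma}
\begin{proof}
We have $\lambda_0=1$. Suppose that $\lambda_0,\dots,\lambda_j\ge0$ and $s\in(t_j,t_{j+1}]$. For $i\le j$, the ratio $\gamma(s-t_i)/\gamma(t_j-t_i)$ lies in $[\omega(\delta),1]$. This gives \eqref{eq:w1} on $(t_j,t_{j+1}]$, and taking $s=t_{j+1}$ gives $\lambda_{j+1}\ge0$. Since $\gamma$ is positive and uniformly continuous on compact intervals, $\omega(\delta)\to1$. The lower bound in \eqref{eq:w2} follows because $h$ is decreasing.

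Let $\bar q(s)=\sup_{u\ge s}q(u)$, which is non-increasing. For $s>t_j$,
\[
(s-t_j)\,\gamma(s-t_j)=q(s-t_j)\int_{t_j}^s\gamma(u-t_j)\,du\le\int_{t_j}^s\gamma(u-t_j)\,\bar q(s-u)\,du .
\]
Multiplying by $\lambda_j$, summing, and using \eqref{eq:w1}, we get
\[
\sum_jw_j(s)(s-t_j)\le\int_{t_0}^s\bar q(s-u)\,du\le A(T).
\]
The weights sum to at most one, so Jensen's inequality gives $\sum_{j:\,t_j<s}w_j(s)(s-t_j)^b\le A(T)^b$. The upper bound in \eqref{eq:w2} now follows from $h(t_j)\le h(s)+(s-t_j)^b$.
\end{proof}

\begin{lemma}\label{lem:dominate}
Let $\gamma$ be log-convex and let $x$ be a $\delta$-trajectory with grid $(t_j)$. For each $j$ with $S(t_j)>0$, some optimal plan from $(t_j,x(t_j))$ is at least $x$ at all later times.
\end{lemma}
\begin{proof}
We use backward induction. For the last such $j$, we have $\tau\le t_{j+1}$ almost surely, so the plan selected at $t_j$ coincides with $x$.

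For an earlier $j$, write $t=t_j$ and $t'=t_{j+1}$. Let $y$ be the plan selected at $t$, and let $z\ge x$ be an optimal plan from $(t',x(t'))$. Since $y(t')=z(t')$, we can extend $z$ by setting $z=y=x$ on $[t,t']$. Write $\vee$ and $\wedge$ for the pointwise maximum and minimum. It suffices to show that $y\vee z$ is optimal at $t$.

For a plan $\xi$ of finite cost, define a finite signed measure on $(t,T]$ by
\[
\nu_\xi(ds)=\gamma(s-t)\Big(r(s)\,\1[\xi(s)\ge\theta(s)]\,dF(s)-S(s)\,\xi'(s)^\alpha\,ds\Big).
\]
At each time, the values of $y\vee z$ and $y\wedge z$ are those of $y$ and $z$ in some order. The same holds for their derivatives almost everywhere. Hence
\[
\nu:=\nu_{y\vee z}-\nu_y=\nu_z-\nu_{y\wedge z},
\]
and $\nu$ vanishes on $(t,t']$. Put $D(u)=\nu((t',u])$.

Consider the plan that follows $y\vee z$ until time $u$ and then moves at speed $y'$. After $u$, it has the same cost as $y$ and stays at or above $y$, so it meets every goal that $y$ meets. Its value at time $t$ is therefore at least $J_t[y]+D(u)$. As $y$ is optimal, $D(u)\le0$ for all $u$.

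By log-convexity, the positive continuous function $\varphi(s)=\gamma(s-t')/\gamma(s-t)$ is non-increasing on $[t',T]$. The optimality of $z$ at $t'$ and Fubini's theorem give
\[
0\le J_{t'}[z]-J_{t'}[y\wedge z]=\int\varphi\,d\nu=\varphi(T)D(T)+\int_{t'}^TD(u)\,d(-\varphi)(u)\le\varphi(T)D(T).
\]
Thus $J_t[y\vee z]-J_t[y]=D(T)\ge0$, as required.
\end{proof}

\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:fixed}}
\begin{proof}
Consider a stage of fixed length $L$ and prize $r$, and a replanning time $t<L$. An optimal plan either has speed zero or reaches the goal at minimum cost. In the second case, the equality condition in H\"older's inequality shows that its speed is $v\,\gamma(s-t)^{-1/(\alpha-1)}$ for a constant $v$, as in~\cite{AKK}. Its discounted cost is
\[
v^\alpha\int_0^{L-t}\gamma(u)^{-1/(\alpha-1)}\,du\ge v^\alpha(L-t),
\]
and this cost is at most $\gamma(L-t)\,r$. Since $\gamma(u)/u$ is decreasing, every $\delta$-trajectory satisfies
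\[
x'(s)\le\gamma(\delta)^{-1/(\alpha-1)}\Big(\frac{r\,\gamma(L-s)}{L-s}\Big)^a
\]
almost everywhere. Solutions of the differential equation of~\cite{AKK} satisfy the same bound with $\delta=0$. Integrate, let $\delta\to0$, and sum over the stages, using $\sum_ir_i^a\le N^bR^a$ for prizes $r_i$ of total at most $R$. The last claim follows from $\int_0^Tu^{-a}du=T^b/b$ and $\gamma(u)\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:track}}
\begin{proof}
Let $y$ be an optimal plan from $(t,x)$ with $x\ge\theta(t)$. Then $y\vee\theta$ is a plan from the same state. On the open set $E=\{s\in(t,T):y(s)<\theta(s)\}$, it meets the goal and $y$ does not. Outside $E$, the two plans agree, and so do their derivatives almost everywhere. Hence
\[
J_t[y\vee\theta]-J_t[y]=\int_E\gamma(s-t)\Big(r(s)F'(s)-S(s)\theta'(s)^\alpha+S(s)y'(s)^\alpha\Big)ds .
\]
By \eqref{eq:flow}, this is positive unless $E$ is empty. Thus $y\ge\theta$. Induction along the grid proves the claim for $\delta$-trajectories, and it passes to pointwise limits.
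\end{proof}

\subsection{Proof of Proposition~\ref{prop:c}}
\begin{proof}
The map $\Phi(c)=(\alpha-(\alpha-1)c^{1/b})^{-1/\alpha}$ is continuous and strictly increasing on $[0,1]$, with $\Phi(0)=\alpha^{-1/\alpha}$ and $\Phi(1)=1$. For $0<c<1$, the weighted arithmetic--geometric mean inequality gives $a\,c^{-\alpha}+b\,c^{1/b}>1$, which means $\Phi(c)>c$. Hence $c_n$ increases strictly to $1$. In particular, $\rho_1=1$ and $0<\rho_n<1$ for $n\ge2$.

Put $d_n=-\log c_n$. Expanding $\alpha d_n=\log(\alpha-(\alpha-1)e^{-d_{n-1}/b})$ gives
\[
d_n=d_{n-1}-\frac{\alpha^2}{2(\alpha-1)}\,d_{n-1}^2+O(d_{n-1}^3).
\]
Thus $1/d_n-1/d_{n-1}\to\alpha^2/(2(\alpha-1))$, which gives the asymptotic formula. For $\alpha=2$, the recursion is $c_n^2=1/(2-c_{n-1}^2)$, whose solution is $c_n^2=n/(n+1)$. The values of $\rho_n$ and $\kappa_n$ follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedule}}
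\begin{proof}
In the stage \eqref{eq:schedule},
\[
\theta'(t)^\alpha=(1-\varepsilon)^\alpha\,\frac{c_n^\alpha R}{T-t}<\frac{\rho_n\kappa_nR}{T-t}=r(t)\,\frac{F'(t)}{S(t)} .
\]
By Proposition~\ref{prop:track}, the agent earns the prize and makes progress at least $\theta(\tau)$.

It remains to compute the expected sum of the goals. We have $\E(T-\tau)^b=T^b\kappa_n/(\kappa_n+b)$, and therefore $\E\,\theta(\tau)=(1-\varepsilon)c_nT^bR^a/(\kappa_n+b)$. By induction, the expected sum with $n$ stages is $e_nT^bR^a$, where $e_0=0$ and
\begin{equation}\label{eq:e}
e_n=\frac{(1-\varepsilon)\,c_n+\kappa_n(1-\rho_n)^a\,e_{n-1}}{\kappa_n+b}.
\end{equation}
The equality case of \eqref{eq:budget} gives
\[
\kappa_n(1-\rho_n)^ac_{n-1}=\kappa_n(c_n-m_n\rho_n)=(\kappa_n-a)\,c_n .
\]
Since $1-a=b$, it follows from \eqref{eq:e} by induction that $e_n=(1-\varepsilon)c_n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}
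\begin{proof}
Consider the stage in which $n$ stages remain, and let $y$ be an optimal plan from $(t,\theta(t))$. By the proof of Proposition~\ref{prop:track}, $y\ge\theta$, so $y$ and $\theta$ collect the same reward. With $w(s)=\gamma(s-t)S(s)$,
\[
J_t[\theta]-J_t[y]=\int_t^Tw\,(y'-\theta')^2\,ds+2\int_t^Tw\,\theta'\,(y'-\theta')\,ds .
\]
The function $w\theta'$ is proportional to $\gamma(s-t)(T-s)^{(n-1)/2}$, so it is non-increasing. By \eqref{eq:layer}, the second integral is non-negative. Optimality forces $y=\theta$, and so the agent follows the goal curve exactly.

Now let $T$ and $R$ denote the totals, and measure $t$ from the start of the first stage. While $n$ stages remain, the current one ends at rate $n/(2(T-t))$. The variable $T(1-U_i^2)$ has survival function $\sqrt{1-t/T}$ and hazard rate $1/(2(T-t))$. The stage ends are therefore distributed as the order statistics of these $N$ variables.

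Since $1-\rho_n=(n-1)/(n+1)$, the budget when $n$ stages remain is $n(n+1)R/(N(N+1))$. The prize is then $2nR/(N(N+1))$, and the speed is
\[
(1-\varepsilon)\,n\,\sqrt{\frac{R}{N(N+1)(T-t)}} .
\]
At time $t$, the number $n$ equals $\sum_i\1[t<T(1-U_i^2)]$. Integrating over $t$ gives the stated progress, because $\int_0^{T(1-U_i^2)}(T-t)^{-1/2}dt=2\sqrt T\,(1-U_i)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compare}}
\begin{proof}
Both functions in \eqref{eq:psi} are continuous and decreasing. For the first claim it therefore suffices to show $\psi(6/N)<N/(N+1)$. The case $N=1$ of this inequality also gives the second claim.

The inequality $e^{-z}>(2-z)/(2+z)$ for $z>0$ gives $\psi^{\mathrm{exp}}(z)<2/(2+z)$, so $\psi^{\mathrm{exp}}(6/N)<N/(N+3)$. For hyperbolic discounting, $\psi^{\mathrm{hyp}}(6)=9\sqrt3/32<1/2$ and $\psi^{\mathrm{hyp}}(3)=9\sqrt3/25<2/3$. For $N\ge3$, we have $\psi^{\mathrm{hyp}}(6/N)=(N+3)/(N+6)<N/(N+1)$.
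\end{proof}

\subsection{Proof of Theorem~\ref{thm:naive}}
\begin{proof}
The lower bound is Theorem~\ref{thm:schedule} with $\varepsilon\to0$. We prove the upper bound for all $T,R\ge0$ by induction on the number $n$ of stages. If $n$, $T$ or $R$ is zero, no progress is made. Otherwise, let $(F,r,\theta)$ be the first stage and write $A=A(T)$.

Let $x$ be a $\delta$-trajectory of this stage. For $j$ with $S(t_j)>0$, let $y\ge x$ be the optimal plan given by Lemma~\ref{lem:dominate}. Then
\begin{align*}
\int_{t_j}^T\gamma(s-t_j)S(s)x'(s)\,ds
&\le\int_{t_j}^T\gamma(s-t_j)S(s)y'(s)\,ds\\
&\le\int_{t_j}^T\gamma(s-t_j)S(s)\Big(m_nR^{-b}h(t_j)\,y'(s)^\alpha+c_nR^a|h'(t_j)|\Big)ds\\
&\le m_nR^{-b}h(t_j)\int_{(t_j,T]}\gamma(s-t_j)\,r(s)\,dF(s)\\
&\qquad+c_nR^a\int_{t_j}^T\gamma(s-t_j)S(s)|h'(s)|\,ds .
\end{align*}
The first step is \eqref{eq:layer}, and the second is \eqref{eq:speed}. The third uses $J_{t_j}[y]\ge0$ and the fact that $|h'|$ is increasing. If $S(t_j)=0$, the first and last expressions both vanish.

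Multiply by $\lambda_j$, sum over $j<K$, and apply Lemma~\ref{lem:weights}. Since $\int_0^TSx'=\E\,x(\tau)$ and $\int_0^TS|h'|=\E[h(0)-h(\tau)]$, we obtain
\[
\omega(\delta)\,\E\,x(\tau)\le\E\Big[m_nR^{-b}\,r(\tau)\big(h(\tau)+A^b\big)+c_nR^a\big(h(0)-h(\tau)\big)\Big].
\]
The right-hand side does not depend on $x$ or $\delta$. By Fatou's lemma, it also bounds $\E\,x(\tau)$ for every trajectory $x$.

Given $\tau$, the induction hypothesis and $A(T-\tau)\le A$ bound the expected progress in the remaining stages by $c_{n-1}(h(\tau)+A^b)(R-r(\tau))^a$. Adding the two bounds and using \eqref{eq:budget}, the expected total progress is at most
\[
\E\Big[c_nR^a\big(h(\tau)+A^b\big)+c_nR^a\big(h(0)-h(\tau)\big)\Big]=c_n\big(T^b+A^b\big)R^a .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Condition \eqref{eq:voluntary} at $\sigma=0$ gives $\E\int_0^Tv_s^\alpha\,ds<\infty$. At $\sigma=\sigma_N$, it shows that almost surely $v=0$ almost everywhere after $\sigma_N$. Put $\sigma_0=0$, $H_i=h(\sigma_i)+A(T)^b$ for $0\le i\le N$, and $H_{N+1}=0$. The sequence $(H_i)$ is non-increasing.

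\emph{Step 1: removing the discounting.}
Fix $l\in\{1,\dots,N\}$ and $\delta>0$, and consider the stopping times $t_j=\min(\sigma_{l-1}+j\delta,T)$. For those $t_j$ that are less than $T$, the numbers $\lambda_j$ of Lemma~\ref{lem:weights} depend only on $j$ and $\delta$. For the others, $h(t_j)=0$. Apply \eqref{eq:voluntary} at $t_j$, multiply by $\lambda_jh(t_j)$, condition on $\cF_{\sigma_{l-1}}$, and sum over $j$. Using \eqref{eq:w2} and letting $\delta\to0$, we get
\begin{equation}\label{eq:undiscounted}
\E\Big[\int_{\sigma_{l-1}}^Th(s)\,v_s^\alpha\,ds\ \Big|\ \cF_{\sigma_{l-1}}\Big]\le\E\Big[\sum_{i\ge l}H_iR_i\ \Big|\ \cF_{\sigma_{l-1}}\Big].
\end{equation}
Here we used that $\sigma_i>\sigma_{l-1}$ implies $i\ge l$.

\emph{Step 2: choosing multipliers.}
Fix $\varepsilon>0$, and put
\[
B_i=R+\varepsilon-\sum_{l\le i}R_l,\qquad Q_i=c_{N-i}B_i^a,\qquad
M_i=\max_{1\le l\le i}m_{N-l+1}B_{l-1}^{-b},
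\]
with $M_0=0$. As $B_i\ge\varepsilon$, each increment $M_l-M_{l-1}$ is bounded, non-negative and $\cF_{\sigma_{l-1}}$-measurable. Multiplying \eqref{eq:undiscounted} by it, summing over $l$ and taking expectations gives
\[
\E\sum_{i=1}^NM_i\int_{\sigma_{i-1}}^{\sigma_i}h(s)\,v_s^\alpha\,ds\le\E\sum_{i=1}^NM_iH_iR_i .
\]
For $\sigma_{i-1}<s<\sigma_i$, inequality \eqref{eq:speed} gives $v_s\le M_ih(s)v_s^\alpha+Q_{i-1}|h'(s)|$. Since $Q_N=0$, it follows that
\begin{align}
\E\int_0^Tv_s\,ds&\le\E\sum_{i=1}^N\Big(M_iH_iR_i+Q_{i-1}(H_{i-1}-H_i)\Big)\notag\\
&=\E\sum_{j=0}^N(H_j-H_{j+1})\Big(Q_j+\sum_{i\le j}M_iR_i\Big).\label{eq:abel}
\end{align}

\emph{Step 3: a pathwise bound.}
We show by strong induction that $Q_j+\sum_{i\le j}M_iR_i\le Q_0$. This is clear for $j=0$. For $j\ge1$, choose $l\le j$ with $M_j=m_{N-l+1}B_{l-1}^{-b}$. Since $M_i\le M_j$ for $i\le j$ and $c_{N-j}\le c_{N-l}$, inequality \eqref{eq:budget} gives
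\[
Q_j+\sum_{i=l}^jM_iR_i\le c_{N-l}B_j^a+m_{N-l+1}B_{l-1}^{-b}(B_{l-1}-B_j)\le Q_{l-1}.
\]
The induction hypothesis at $l-1$ completes this step.

Consequently, \eqref{eq:abel} is at most $H_0Q_0=c_N(T^b+A(T)^b)(R+\varepsilon)^a$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}
\begin{proof}
We first treat $N=1$. Measuring time in units of $T$, rewards in units of $R$ and progress in units of $T^bR^a$ preserves the form of \eqref{eq:J} and both assumptions on $\gamma$. We may therefore take $T=R=1$.

\emph{The stage.}
Let $S(s)=(1-s)^a$, $r=1$ and $u_0(s)=c_1(1-s)^{-a}$. Then $Su_0=c_1$ and $Su_0^\alpha=F'$. For $\ell\in(0,1/4]$, put
\[
C=\min\big\{2^{-a}(c_1/2)^\alpha,\ 1-2^{-a}\big\},\qquad \beta=\frac{Cq_0\,\ell^a}{3}.
\]
Define the goal curve by $\theta(0)=0$ and
\[
\theta'=(1+\beta)^au_0\ \text{ on }[0,\tfrac12],\qquad
\theta'=u_0\ \text{ on }(\tfrac12,1-\ell],\qquad
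\theta'=0\ \text{ on }(1-\ell,1].
\]
The margin $g=F'-S\,(\theta')^\alpha$ equals $-\beta F'$, $0$ and $F'$ on these three intervals. On the first one, $F'\le2$. Thus the agent is slightly underpaid at first and is compensated near the end.

\emph{The agent stays on track.}
Let $y$ be an optimal plan from $(t,x)$ with $x\ge\theta(t)$. Suppose that $(s_0,s_1)$ is a component of $\{s\in(t,1):y(s)<\theta(s)\}$. Then $y(s_0)=\theta(s_0)$, and $y(s_1)=\theta(s_1)$ if $s_1<1$. Also $s_0<1-\ell$, because $y$ is non-decreasing and $\theta$ is constant after $1-\ell$. Replacing $y$ by $\theta$ on this component changes $J_t$ by $G_+-G_-$, where
\[
G_+=\int_{s_0}^{s_1}\gamma(s-t)\big(g^+(s)+S(s)y'(s)^\alpha\big)ds,\qquad
G_-=\int_{s_0}^{s_1}\gamma(s-t)\,g^-(s)\,ds,
\]
and $g^\pm$ are the positive and negative parts of $g$. We show $G_+>G_-$, which contradicts optimality.

If $s_0\ge1/2$, then $G_-=0$. Moreover $G_+>0$, since either $s_1=1$ and $g^+$ contributes, or $y$ increases by $\theta(s_1)-\theta(s_0)>0$ on the component.

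Now let $s_0<1/2$, and write $d=s_1-s_0$ and $\gamma_1=\gamma(s_1-t)$. Since $t\le s_0$, log-convexity gives $\gamma(s-t)/\gamma_1\le\gamma(s-s_0)/\gamma(d)$ on the component. Hence
\[
G_-\le2\beta\,\gamma_1\,\frac{\int_0^d\gamma(s)\,ds}{\gamma(d)}\le\frac{2\beta\,\gamma_1d}{q_0}=\frac23\,C\ell^a\gamma_1d .
\]

(i) Suppose that $s_1\le1-\ell/2$. At least half of the component lies in $[0,1-\ell]$, where $\theta'\ge c_1$. So $y$ increases by at least $c_1d/2$ on it. As $S\ge(\ell/2)^a$ there, Jensen's inequality gives
\[
G_+\ge\gamma_1(\ell/2)^a(c_1/2)^\alpha d\ge C\ell^a\gamma_1d .
\]

(ii) Suppose that $s_1>1-\ell/2$. Then
\[
G_+\ge\gamma_1\big(S(1-\ell)-S(1-\ell/2)\big)=\gamma_1(1-2^{-a})\,\ell^a\ge C\ell^a\gamma_1d .
\]

In both cases $G_+>G_-$. Hence $y\ge\theta$, and as in Proposition~\ref{prop:track}, every trajectory stays at or above $\theta$.

\emph{The gain.}
The expected progress is at least
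\[
\int_0^1S(s)\,\theta'(s)\,ds=c_1\Big(1+\frac{(1+\beta)^a-1}{2}-\ell\Big).
\]
Since $\beta$ is proportional to $\ell^a$ and $a<1$, this exceeds $c_1$ for a sufficiently small $\ell$ that depends only on $\alpha$ and $q_0$.

For $N\ge2$, use \eqref{eq:schedule} in the first $N-1$ stages and the stage just constructed, suitably rescaled, in the last. The recursion \eqref{eq:e} holds for $n\ge2$, now starting from some $e_1>c_1$, and its coefficient on $e_{n-1}$ is positive. At $\varepsilon=0$ it therefore gives $e_N>c_N$. By continuity, the same holds for a small $\varepsilon>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:limit}}
\begin{proof}
By Theorem~\ref{thm:naive}, the ratio in \eqref{eq:limit} lies between $c_N$ and $c_N+(A(T)/T)^b$.

For exponential discounting, $q(u)=ku/(e^{ku}-1)$ is decreasing, so $A(T)\le\int_0^\infty q(u)\,du=\pi^2/(6k)$. For hyperbolic discounting, $q(u)\le\min\{1,1/\log(1+ku)\}$. Splitting the integral in \eqref{eq:A} at $\sqrt{T/k}$ gives
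\[
\frac{A(T)}{T}\le\frac1{\sqrt{kT}}+\frac{2}{\log kT}\qquad(kT>1).
\]
For $p>1$, we have $u\gamma(u)\to0$, so $q(u)\to0$ and $A(T)=o(T)$. This proves \eqref{eq:limit} and the stated rates.

For $p<1$ and $0<s\le u$, we have $\gamma(s)\le\gamma(u)(u/s)^p$. Integrating over $s$ gives $q(u)\ge1-p$. By Theorem~\ref{thm:slow}, the ratio is at least $c_N+\eta$ for all $T$, so \eqref{eq:limit} fails.
\end{proof}

\end{document}
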